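# Optimal Regret for Multi-Player Bandits under Adversarial Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-player bandits in which $N$ cooperative defenders share $K$ arms with attackers who collide with them in $C$ rounds. The defenders cannot tell who caused a collision. Mahesh, Rangi, Xu and Tran-Thanh (2022) proved a regret bound of $O(CN^2+CK\log(K^2T)/\Delta^2)$ for defenders who hold distinct ranks and know $N$, the horizon $T$ and the gap $\Delta$. We give an algorithm, GUARD, that needs only $N$ and has expected regret at most $(c(\mu)+o(1))\log T+60N\,\mathbb EC$. Here $c(\mu)$ is the optimal constant for a centralized learner with Bernoulli arms and no attackers. For defenders without ranks, we show that the factor $N$ is unavoidable even against one attacker, and that robustness is impossible when $N$ is unknown. We also obtain logarithmic regret plus $O(NC)$ for heterogeneous rewards, without a protected communication channel.

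## 1 Introduction

Multi-player multi-armed bandits model radios that share a set of channels. Each radio repeatedly selects a channel, and radios that select the same channel collide and earn nothing. The best decentralized algorithms use deliberate collisions as messages, and in this way match the regret of a central controller.

Anyone with a transmitter can cause a collision, so these messages can be forged. Mahesh et al. (2022) showed that logarithmically many adversarial collisions drive several standard algorithms to linear regret. Their algorithm RESYNC withstands such attacks by restarting exploration. However, one collision can trigger a whole restart, so the attack cost $C$ multiplies the learning cost. They asked whether the known gap, the known number of defenders and the preassigned ranks can be dispensed with. They also asked about the no-sensing and heterogeneous settings.

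We show that the two costs can be made additive, with each of optimal size, and we address these questions. Table 1 compares the bounds.

| Setting | Algorithm / reference | Prior knowledge | Regret |
|---|---|---|---|
| Non-distinguishable sensing | RESYNC (Mahesh et al.) | $T,\Delta,N$, ranks | $O(CN^2+CK\log(K^2T)/\Delta^2)$ |
| Distinguishable sensing | RESYNC2 (Mahesh et al.) | $T,\Delta$ | $O(CK+K\log(K^2T)/\Delta^2)$ |
| Heterogeneous, protected channel | Magesh and Veeravalli | $N$, ranks | $O(\log^{1+\epsilon}T+W)$ |
| Non-distinguishable sensing | **GUARD, Theorem 1** | $N$ | $(c(\mu)+o(1))\log T+60NC$ |
| Same, heterogeneous | **GUARD2, Theorem 2** | $N$ | $O(\log T)+72NC$ |
| Non-distinguishable sensing, one attacker | **Lower bound, Theorem 3** | $T,\Delta,N$ | $\Omega(NC)$ |

*Table 1: Summary of results. $W\ge C$ counts the rounds in which any arm is attacked. The heterogeneous bounds and the lower bound hide instance-dependent factors.*

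### 1.1 Related work

The model is due to Mahesh et al. (2022), as is the observation that attackers can create collisions but cannot erase them. Their additive bound requires *distinguishable* sensing, in which defenders are told which collisions involve attackers. Their lower bounds are $\Omega(NC/K)$ and $\Omega(C)$. The closest later work we know is Magesh and Veeravalli (2025). It treats heterogeneous rewards, reads a zero reward as a collision, and assumes one-bit communication rounds that attackers cannot disturb.

Shi and Shen (2020) and Gan (2026) study adversarial reward sequences, where regret is polynomial in $T$. They also exploit one-sided errors, and Gan confirms the delivery of messages through collision-free observations. Charging delays to a jammer's budget is the viewpoint of resource-competitive analysis (Gilbert et al., 2014).

Several of our ingredients are borrowed. The learning rule, in which a leader explores while followers rotate over the best empirical arms, is a variant of DPE (Proutiere and Wang, 2019). DPE builds on Combes et al. (2015) and on KL-UCB (Garivier and Cappé, 2011). Our Lemma 4 adapts their analysis and that of Lattimore and Szepesvári (2020, Chapter 10). Claiming a seat by a collision-free pull comes from Musical Chairs (Rosenski et al., 2016), and signalling by collisions from Boursier and Perchet (2019). Our broadcast uses the alternating bit of Bartlett et al. (1969) and, like integrity codes (Čagalj et al., 2006), relies on silence being unforgeable.

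The new part is a coordination protocol that never errs, loses only $O(1)$ rounds per attacked round, and causes no regret when idle.

### 1.2 Contributions

- We show that the product $C\log T$ is inherent in RESYNC. We also show that robustness is impossible without collision sensing, and for defenders who have neither ranks nor knowledge of $N$.
- We propose GUARD, which has the optimal logarithmic term and an additive $O(NC)$ term. It uses no ranks and no knowledge of $T$, $\Delta$ or $C$.
- We propose GUARD2 for heterogeneous rewards.
- We prove that one attacker already forces regret $\Omega(NC)$ on defenders without ranks.

Proofs not given in the main text are in Appendix A.

## 2 Preliminaries

There are $K$ arms and $N$ defenders, with $2\le N<K$. The rewards $X_k(t)\in[0,1]$ are independent, and those of arm $k$ are identically distributed with mean $\mu_k$. Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and assume $\Delta=\mu_{(N)}-\mu_{(N+1)}>0$. Let $S^*$ be the set of the $N$ best arms, and put $\Delta_k=\mu_{(N)}-\mu_k$ for $k\notin S^*$.

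In round $t$, each defender $j$ chooses an arm $\pi^j(t)$. The attackers then choose a set $A_t\subseteq[K]$, and finally the rewards are drawn. The attackers may know the instance, the algorithm, the entire past and the defenders' current choices. This includes the attackers of Mahesh et al., in any number. A *single attacker* has $|A_t|\le1$.

A pull is *clean* if no other defender chose the same arm and the arm is not in $A_t$. A clean pull earns and reveals the reward of the arm, and any other pull earns zero. In *non-distinguishable collision sensing*, a defender learns whether her pull was clean, but not who collided with her.

The defenders share the clock and the arm labels. An algorithm is *anonymous* if all defenders run the same program with independent private coins. The regret and the attack cost are

$$
R_T=T\sum_{k\in S^*}\mu_k-\sum_{t=1}^T\sum_{j=1}^N\mu_{\pi^j(t)}\mathbf 1(j\text{'s pull in round }t\text{ is clean}),
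$$

$$
C=\sum_{t=1}^T\mathbf 1\big(\exists j:\pi^j(t)\in A_t\big).
$$

We call the rounds counted by $C$ *attacked*. Clean pulls are on distinct arms, so a round in which $m$ defenders collide satisfies

$$
m\,\mu_{(N)}\le\text{regret of the round}\le N.\tag{1}
$$

Write $\mathrm{kl}(p,q)$ for the divergence between Bernoulli distributions, and set

$$
f(n)=\log(1+n\log^2n),\qquad c(\mu)=\sum_{k\notin S^*}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_{(N)})}.
$$

## 3 Limits of Existing Algorithms

Each attack in this section uses a single attacker.

*Attack on RESYNC.* RESYNC runs in epochs of a fixed length $T_B$. A defender who explores in an epoch pulls every arm at least $8\log(2K^2T)/\Delta^2$ times. A defender who exploits, and collides in the last round of the epoch, explores in the next epoch.

**Proposition 1.** *For every integer $B$ with $1\le B\le T/(2T_B)$, there is an attack with $C\le B$ under which RESYNC has $R_T\ge 8B\Delta^{-2}\log(2K^2T)\sum_{k\notin S^*}\Delta_k$.*

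*Attack on algorithms that estimate $N$.* Mahesh et al. defeat two particular algorithms by letting the attacker pose as a defender for a while. An attacker who poses forever defeats every anonymous algorithm that is not given $N$.

**Proposition 2.** *Let $\mu_{(N+1)}>0$. Consider an anonymous algorithm that is not given $N$, and let $\rho(T)$ be its expected regret with $N+1$ defenders and no attacker. With $N$ defenders, there is an attack for which*

$$
\mathbb EC\le\frac{\rho(T)}{(N+1)\mu_{(N+1)}}\qquad\text{and}\qquad\mathbb ER_T\ge\frac{\Delta T}2 .
$$

*Attack on no-sensing algorithms.* If defenders see only rewards, a collision acts as reward poisoning, and the idea of Jun et al. (2018) applies.

**Proposition 3.** *Let $\mu_{(N+1)}>0$. Consider an algorithm that observes only rewards, possibly knowing $N$ and ranks. Let $\rho(T)$ be its expected regret without attackers when the best arm is replaced by one that always pays zero. On the original instance, there is an attack for which $\mathbb EC\le\rho(T)/\mu_{(N+1)}$ and $R_T\ge\Delta T$.*

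In the last two cases, an algorithm with logarithmic regret in the absence of attackers suffers linear regret at logarithmic attack cost.

## 4 The GUARD Algorithm

GUARD is anonymous and uses non-distinguishable sensing. It needs one assumption, which is necessary by Proposition 2.

**Assumption 1.** *The defenders know $N$.*

### 4.1 Description of GUARD

Time is divided into *cycles* $c=1,2,\dots$ of ten rounds, called *slots*. A cycle is *attacked* if it contains an attacked round. Slots 1–4 serve for initialization. Slot 5 is the *call slot*. Slots 6–9 are the *read slots*, labelled by the pairs $(q,\beta)\in\{0,1\}^2$. Slot 10 is used for sampling.

Initialization assigns the ranks $1,\dots,N$. Rank 1 is the *leader* and the others are *followers*. The leader normally occupies a *home arm*, and she sends a bit by leaving it in one read slot. Attackers cannot imitate her absence, so they cannot forge a bit. A follower inspects the home arm only after a collision in the call slot, so listening costs nothing unless someone calls.

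**Initialization.** Arms $1,\dots,N$ serve as seats. A defender is first *unseated*, then *seated*, and finally *ranked*. Seated defenders slide towards seat 1, which tells the unseated ones where to look for vacancies. With uniform sampling instead, the last unseated defender would try the vacant seat once in $N$ attempts, and each attack would waste $N$ cycles.

> **Subroutine 1: one cycle of a defender who begins it unranked**
>
> - **Slot 1.** If seated, pull your seat. If unseated, draw $G\in[N]$ with $\mathbb P(G=g)=2^{-g}$ for $g<N$. Pull arm $N+1-G$, and take that seat if the pull is clean.
> - **Slot $r\in\{2,3\}$.** If unseated, pull arm $N$. If on a seat $s\ge2$ with $s\equiv r\pmod 2$, pull $s-1$ and move there if the pull is clean. Otherwise pull your seat $s$. If $s\not\equiv r\pmod 2$ and this pull is clean, you hold a *permit* for this cycle.
> - **Slot 4.** If unseated or holding a permit, pull arm 1. Otherwise pull arm $N$. A permit holder whose pull is clean becomes ranked, with her seat as her rank.
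> - **Remaining slots.** Pull arm 1.

A ranked defender starts her leader or follower routine in the next cycle.

**The log.** A bit string $x$ determines an injective map $\sigma_x:[N]\to[K]$ as follows. Start from the identity and read $x$ in blocks of $b=\lceil\log_2(NK)\rceil$ bits, ignoring an incomplete last block. Each block encodes a *move* $(i,k)$, which sets $\sigma(i)=k$. The leader only issues moves in which $k$ is outside the current range.

The home arm is $\sigma_x(1)$, and arguments of $\sigma_x$ are read modulo $N$. Every ranked defender keeps her own string, initially empty.

> **Subroutine 2: cycle $c$ of follower $j$ with string $y$**
>
> Let $p=|y|\bmod 2$.
>
> - **Slots 1–5.** Pull $\sigma_y(j)$. You are *awake* in this cycle if the pull in slot 5 is not clean.
> - **Read slot $(q,\beta)$.** Pull $\sigma_y(1)$ if you are awake and $q=p$. Otherwise pull $\sigma_y(j)$.
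> - **Slot 10.** Pull $\sigma_y(j+c+1)$ if awake, and $\sigma_y(j+c)$ otherwise.
> - **End of cycle.** If you were awake and your pull in read slot $(p,\beta)$ was clean, append $\beta$ to $y$.

**Communication.** Let $x$ be the leader's string. Her routines consist of whole cycles. *In every slot for which nothing else is specified, she pulls $\sigma_x(1)$.* She issues a move by broadcasting its $b$ bits in order.

> **Subroutine 3: Broadcast($\beta$)**
>
> Let $x'$ be $x$ followed by $\beta$, and let $p=|x|\bmod2$. For $j=2,\dots,N$, repeat the following cycle until the pull in read slot $(p,1-\beta)$ is clean.
>
> - In slot 5 and in read slot $(p,\beta)$, pull $\sigma_x(j)$.
> - In read slot $(p,1-\beta)$, pull $\sigma_x(1)$.
> - In read slots $(1-p,0)$ and $(1-p,1)$, pull $\sigma_{x'}(1)$.
>
> After the last follower, set $x\gets x'$.

**Sampling.** The leader has three ways to collect samples.

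- **Lap** lasts $N$ cycles. In slot 10 of cycle $c$ she pulls $\sigma_x(1+c)$.
- **Lap($w\to k$)** is defined for $w$ inside and $k$ outside the range of $\sigma_x$. It is a Lap in which her one slot-10 pull of $w$ is replaced by a pull of $k$.
- **Fetch($k$)** repeats the following cycle until her pull in slot 10 is clean, and records that reward. In slot 10 she pulls $k$. If $k=\sigma_x(j+c)$ for a follower $j$, she pulls $\sigma_x(j)$ in slot 5, which makes $j$ step aside.

**Learning.** Let $o_k$ and $\hat\mu_k$ be the number and the mean of the recorded samples of arm $k$ at the start of the current stage. Ties are broken by arm index.

> **Algorithm 1: the leader in GUARD**
>
> Fetch every arm once. Then, in stages $n=1,2,\dots$:
>
> 1. Let $S_n$ be the $N$ arms with the largest $\hat\mu_k$, and let $w_n$ be the arm of $S_n$ with the smallest $\hat\mu_k$. Let $E_n=\{k\notin S_n:o_k\,\mathrm{kl}(\hat\mu_k,\hat\mu_{w_n})\le f(n)\}$.
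> 2. While the range of $\sigma_x$ is not $S_n$, issue a move that replaces an arm outside $S_n$ by a missing arm of $S_n$.
> 3. Run a Lap, and record the clean rewards in slot 10.
> 4. For each $k\in E_n$, run Lap($w_n\to k$), and record the reward of $k$ if that pull is clean.
> 5. Fetch each arm of $S_n\cup E_n$ that has no record in this stage.

A completed stage records exactly one sample of each arm in $S_n\cup E_n$.

### 4.2 Analysis of the GUARD Algorithm

**Theorem 1.** *Suppose the defenders run GUARD against arbitrary attackers. For every $T\ge2$ and every $\delta\in(0,\Delta/2)$,*

$$
\mathbb ER_T\le\sum_{k\notin S^*}\frac{(\Delta_k+2\delta)\,f(T)}{\mathrm{kl}(\mu_k+\delta,\mu_{(N)}-\delta)}+60N\,\mathbb EC+O\!\left(\frac{NK^2\log K}{\delta^2}\right),
$$

*where the implied constant is absolute. In particular,*

$$
\mathbb ER_T=O\Big(\sum_{k\notin S^*}\frac{\log T}{\Delta_k}+N\,\mathbb EC+\frac{NK^2\log K}{\Delta^2}\Big),
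$$

*and $\mathbb ER_T\le(c(\mu)+o(1))\log T+60N\,\mathbb EC$ as $T\to\infty$, uniformly over attackers.*

The proof rests on four lemmas. All counts refer to cycles completed by round $T$ and to stages begun by round $T$.

First we bound the length of initialization. An *initialization cycle* is one that begins with some defender unranked. Let $I$ be the number of these cycles, and let $C_0$ be the number of them that are attacked.

**Lemma 1.** *Under any attack, ranks are distinct and are acquired in the order $N,N-1,\dots,1$. All strings stay empty during the initialization cycles. Moreover, $\mathbb EI\le6(N^2+N+\mathbb EC_0)$.*

Next we show that attackers can delay communication and sampling, but cannot corrupt them.

**Lemma 2.** *After initialization, every follower holds the leader's string whenever no broadcast is in progress. Each broadcast contains at most $2(N-1)$ unattacked cycles.*

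**Lemma 3.** *An unattacked cycle of Fetch ends that call. In an unattacked cycle of a lap, all pulls are clean. In each slot of such a cycle the defenders pull exactly the range of $\sigma_x$, except that $k$ replaces $w$ in the substituted slot of Lap($w\to k$).*

Finally we bound the statistical errors. Call arm $k$ *faulty* in stage $n$ if

- (a) $k\in S_n\cup E_n$ and $|\hat\mu_k-\mu_k|\ge\delta$, or
- (b) $k\in S^*$, $\hat\mu_k\le\mu_k-\delta$ and $o_k\,\mathrm{kl}(\hat\mu_k,\mu_k-\delta)>f(n)$.

Let $F_n$ be the number of faulty arms in stage $n$, and let $F=\sum_nF_n$.

**Lemma 4.** *The following hold.*

1. *$\mathbb EF\le3K/\delta^2$.*
2. *$|S_n\setminus S^*|\le F_n$.*
3. *If $F_n=0$, then $\mu_{w_n}\le\mu_{(N)}+2\delta$. Each $k\notin S^*$ belongs to $E_n$ in at most $f(T)/\mathrm{kl}(\mu_k+\delta,\mu_{(N)}-\delta)$ stages with $F_n=0$.*

Thus each attack wastes $O(1)$ cycles in expectation, and the expected number of moves is bounded independently of $T$ and $C$. In a stage without faults, the laps lose at most $\Delta_k+2\delta$ per exploration of arm $k$. Appendix A.3 adds up these costs.

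## 5 The GUARD2 Algorithm

In the heterogeneous setting, arm $k$ has mean $\mu_{j,k}$ for defender $j$. Regret is measured against the best injective assignment of defenders to arms. Like Magesh and Veeravalli, we assume that this assignment is unique. Let $\Gamma>0$ be its lead over the second best, which the defenders do not know. Since $K>N$, we have $\Gamma\le1$.

GUARD2 uses cycles of twelve slots. Initialization, Broadcast, and the followers' rules for slots 1–9 and for appending bits are unchanged.

**Answers.** Each follower stores an *answer*, which is initially empty and is erased whenever she appends a bit. In slot 10 she pulls $\sigma_y(j)$. If her answer is empty and this pull is clean with reward $X$, she sets the answer to 1 with probability $X$, and to 0 otherwise. In slot $11+\beta$, for $\beta\in\{0,1\}$, she pulls $\sigma_y(1)$ if she is awake and her answer is not $\beta$. Otherwise she pulls $\sigma_y(j)$.

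**Queries.** To *place* $j$ on $k$, the leader first moves the defender assigned to $k$, if there is one, to an arm outside the range. She does this even if that defender is $j$. She then issues the move $(j,k)$.

To *query* $(j,k)$, she first places $j$ on $k$. If $j\ge2$, she then repeats cycles in which she pulls $\sigma_x(j)$ in slot 5, until her pull in some slot $11+\beta$ is clean. The query returns $\beta$. If $j=1$, she waits for a clean pull in slot 10 and rounds its reward to a bit as a follower would.

**Learning.** In epoch $\ell=1,2,\dots$, let

$$
L=2^{2^\ell},\qquad\varepsilon_s=\sqrt{\frac{\log(4NKs^2L)}{2s}} .
$$

The leader discards earlier data and performs *sweeps*, each of which queries all $NK$ pairs once. She stops after the first sweep $s$ at which the best empirical assignment leads all others by more than $2N\varepsilon_s$. She places defenders $1,\dots,N$ according to this assignment, and then stays on her home arm for $L$ cycles.

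### 5.1 Analysis of the GUARD2 Algorithm

**Theorem 2.** *Suppose the defenders run GUARD2 against arbitrary attackers. For every $T\ge2$,*

$$
\mathbb ER_T\le72N\,\mathbb EC+O\!\left(\frac{N^5K\log^2(K/\Gamma)}{\Gamma^2}\log T\right).
$$

A follower keeps her answer until the log grows. Attackers who learn an answer can therefore postpone its delivery, but cannot have it redrawn. The proof is in Appendix A.4.

## 6 Lower Bounds

The logarithmic term of Theorem 1 is optimal by a result of Anantharam et al. (1987). Consider Bernoulli arms with distinct means in $(0,1)$ and no attackers. If a policy, even a centralized one, has regret $o(T^\alpha)$ for every $\alpha>0$ on every such instance, then $\liminf_T\mathbb ER_T/\log T\ge c(\mu)$.

The attack term is optimal up to an absolute constant whenever $\mu_{(N)}$ is bounded away from zero. By (1), attackers who block all arms for $C$ rounds cause regret at least $N\mu_{(N)}C$, with or without ranks. Against anonymous defenders, one attacker achieves the same ratio.

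**Theorem 3.** *For every anonymous algorithm, even one that knows $N$, $T$ and the means, there is a single attacker for which*

$$
\mathbb ER_T\ge N\mu_{(N)}\,\mathbb EC\qquad\text{and}\qquad\mathbb ER_T\ge\Delta T/2 .
$$

*Hence any guarantee of the form $\mathbb ER_T\le a\,\mathbb EC+o(T)$ has $a\ge N\mu_{(N)}$.*

*Proof.* The attacker runs the defenders' program with its own independent coins and its own feedback. The trajectories of the $N+1$ players are then exchangeable.

The attacker collides in exactly $C$ rounds. By exchangeability, each defender also collides in $\mathbb EC$ rounds in expectation. Inequality (1) gives the first bound.

In each round, the $N+1$ players together earn expected reward at most $\sum_{i\le N+1}\mu_{(i)}$. The defenders' expected share of the total is $N/(N+1)$. Therefore

$$
\mathbb ER_T\ge T\Big(\sum_{i\le N}\mu_{(i)}-\frac N{N+1}\sum_{i\le N+1}\mu_{(i)}\Big)=\frac T{N+1}\sum_{i\le N}\big(\mu_{(i)}-\mu_{(N+1)}\big)\ge\frac{\Delta T}2 .
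$$

A guarantee with $0\le a<N\mu_{(N)}$, combined with the first bound, would give $\big(1-a/(N\mu_{(N)})\big)\mathbb ER_T\le o(T)$. This contradicts the second bound. ∎

## 7 Discussion

Anonymous defenders who know $N$ can learn at the optimal centralized rate while paying $O(N)$ per attacked round. This price is optimal in order, and neither knowledge of $N$ nor collision sensing can be dropped.

Some questions remain. Theorem 3 does not cover defenders with preassigned ranks who face $M<N$ attackers, where $O(MC)$ may be attainable. We have not optimized the constant term of Theorem 1, which can exceed the bound stated for RESYNC when $C\log T$ is small compared with $NK\log K$. We also do not claim that the coefficient of $\log T$ in Theorem 2 is optimal.

## Appendix A: Proofs

We use the Chernoff–Hoeffding bounds (Hoeffding, 1963, Theorem 1). If $\bar X_s$ is the mean of $s$ i.i.d. variables in $[0,1]$ with expectation $\mu$, then for all $\varepsilon,z\ge0$,

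$$
\mathbb P(|\bar X_s-\mu|\ge\varepsilon)\le2e^{-2s\varepsilon^2},\qquad\mathbb P\big(\bar X_s\le\mu,\ s\,\mathrm{kl}(\bar X_s,\mu)>z\big)\le e^{-z}.\tag{2}
$$

### A.1 Proofs for the attacks

**Proof of Proposition 1.** During the first $2B$ epochs, the attacker collides with defender 1 in the last round of every epoch in which she exploits. She then never exploits in two consecutive ones of these epochs. So $C\le B$, and she explores in at least $B$ epochs. Every round in which she pulls an arm $k\notin S^*$ has regret at least $\Delta_k$. Summing over her exploration pulls gives the claim. ∎

**Proof of Proposition 2.** The attacker of Theorem 3 gives $\mathbb ER_T\ge\Delta T/2$. Since the program is not given $N$, the $N+1$ players behave exactly as $N+1$ defenders do without attackers. Each of them collides in $\mathbb EC$ rounds in expectation. Applying (1) with $N+1$ defenders gives $\rho(T)\ge(N+1)\mu_{(N+1)}\mathbb EC$. ∎

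**Proof of Proposition 3.** The attacker always pulls the best arm, so each round has regret at least $\mu_{(1)}-\mu_{(N+1)}\ge\Delta$. The defenders' observations have the same law as on the modified instance without attackers. On that instance the $N$-th largest mean is $\mu_{(N+1)}$, so each round in which a defender pulls the replaced arm has regret at least $\mu_{(N+1)}$. These are the rounds counted by $C$. Hence $\rho(T)\ge\mu_{(N+1)}\mathbb EC$. ∎

### A.2 Analysis of GUARD

**Proof of Lemma 1.** *Correctness.* A ranked defender is regarded as keeping her seat. We show by induction that the following hold at the start of each initialization cycle:

- Seats are distinct, and all strings are empty.
- The ranked defenders hold the seats $u+1,\dots,N$ for some $u\in[N]$.
- If anyone is ranked, then nobody is unseated.

These statements hold initially, with $u=N$. Assume they hold at the start of a cycle. Ranked defenders are then followers, and they pull their seats in slots 1–4. Some defender began the cycle unranked, and she pulls arm 1 in all read slots. Hence no follower appends a bit.

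In slot 1, every occupied seat is pulled by its holder. A successful claimant is therefore alone on a vacant seat. When the holder of $s$ tries seat $s-1$ in slot 2 or 3, any holder of $s-1$ has the opposite parity and pulls $s-1$. Different movers have different targets. So seats remain distinct.

Suppose the holder of seat $s$ becomes ranked. Her clean pull in slot 4 shows that nobody is unseated, and that nobody else becomes ranked in this cycle. Seats are claimed only in slot 1, so all $N$ seats were occupied in slots 2 and 3, and nobody moved. If $s<u$, the unranked holder of $s+1$ pulled arm $s$ in the slot $r\not\equiv s\pmod 2$, which rules out a permit. Hence $s=u$. This preserves the statements above, or ends initialization if $u=1$.

*Duration.* Call a successful claim, a change of seat or a ranking a *step*. There are at most $N+N(N-1)+N=N^2+N$ steps. Consider an initialization cycle that begins with $m$ unseated defenders.

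*Case 1: $m=0$.* If the cycle is unattacked, the holder of $u$ obtains a permit, because any holder of $u+1$ stays on her own seat. As shown above, nobody else obtains one. She is then alone on arm 1 in slot 4, and a step occurs.

*Case 2: $m\ge1$, and some seat $s\ge2$ is occupied while $s-1$ is vacant.* Suppose the cycle is unattacked and no step precedes the slot $r\in\{2,3\}$ with $r\equiv s\pmod 2$. In that slot, unseated defenders pull $N\ne s-1$. Seated defenders pull their own seat or the one below it. So the holder of $s$ is alone on $s-1$, and a step occurs.

*Case 3: $m\ge1$, and the occupied seats are $1,\dots,N-m$.* If some value $g\le m$ is drawn by exactly one unseated defender, then an unattacked cycle contains a claim. For $m=1$ this draw has probability $1/2$. For $m\ge2$, take $g=\lceil\log_2m\rceil\le m-1<N$. Then $q=2^{-g}$ lies in $(1/(2m),1/m]$, and the probability is at least

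$$
mq(1-q)^{m-1}\ge\tfrac12(1-1/m)^{m-1}\ge\tfrac1{2e}>\tfrac16 .
$$

Call the cycle *promising* in Cases 1 and 2, and in Case 3 if such a draw occurs. Given the past, each initialization cycle is promising with probability at least $1/6$. Each promising cycle is attacked or contains a step. Hence $\mathbb EI/6\le N^2+N+\mathbb EC_0$. ∎

**Proof of Lemma 2.** By Lemma 1, all strings are empty when the leader starts. Outside broadcasts she pulls $\sigma_x(1)$ in all four read slots, so a follower holding $x$ appends nothing.

Consider Broadcast($\beta$), begun with all followers holding $x$. A follower holding $x$ can accept a bit only by a clean pull of $\sigma_x(1)$ in slot $(p,0)$ or $(p,1)$. The leader occupies that arm in slot $(p,1-\beta)$, so only $\beta$ can be appended. A follower holding $x'$ can accept a bit only by a clean pull of $\sigma_{x'}(1)$ in slot $(1-p,0)$ or $(1-p,1)$. The leader occupies that arm in both. Thus every follower holds $x$ or $x'$ throughout the broadcast.

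Suppose the leader is serving follower $j$, and $j$ begins a cycle holding $x$. The leader's call wakes $j$, who then collides with her in slot $(p,1-\beta)$. So the leader moves on only when $j$ holds $x'$. When the broadcast ends, all followers hold $x'$. This argument holds under any attack.

For the duration, let $D_i=\{\sigma_x(i),\sigma_{x'}(i)\}$. The two maps differ in at most one argument, and the new value is outside the range of $\sigma_x$. Hence $D_1,\dots,D_N$ are disjoint. In an unattacked cycle serving $j$, every follower $i\ne j$ is therefore alone in slot 5, and she stays in $D_i$ in all read slots.

If $j$ holds $x$, she is alone on $\sigma_x(1)$ in slot $(p,\beta)$, and she appends $\beta$. If $j$ holds $x'$, she stays in $D_j$ in slot $(p,1-\beta)$, so the leader's pull is clean. Each follower thus accounts for at most two unattacked cycles. ∎

**Proof of Lemma 3.** By Lemma 2, all defenders use the same map $\sigma_x$. In an unattacked cycle, a follower is awake only if the leader calls her.

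In Fetch($k$), the only follower scheduled to pull $k$ in slot 10, if there is one, is called. She pulls $\sigma_x(j+c+1)$, which differs from $k$ because $N\ge2$. So the leader's pull is clean.

In a lap nobody is called. Defender $i$ pulls $\sigma_x(i)$ in slots 1–9 and $\sigma_x(i+c)$ in slot 10. The only exception is the leader's substituted pull, which is outside the range. ∎

**Proof of Lemma 4.** *Part 1.* Whether a reward is recorded is determined before it is drawn. The recorded samples of arm $k$ are therefore an initial segment of an i.i.d. sequence with mean $\mu_k$. Let $\bar X_{k,s}$ be the mean of its first $s$ terms.

The stages with $k\in S_n\cup E_n$ have distinct values of $o_k\ge1$. By (2), the expected number of faults of type (a) at arm $k$ is at most $\sum_{s\ge1}2e^{-2s\delta^2}\le1/\delta^2$.

For $k\in S^*$ and $0\le v\le\mu_k-\delta$, we have

$$
\mathrm{kl}(v,\mu_k)-\mathrm{kl}(v,\mu_k-\delta)=\int_{\mu_k-\delta}^{\mu_k}\frac{z-v}{z(1-z)}\,dz\ge2\delta^2 .
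$$

A fault of type (b) in stage $n$ with $o_k=s$ thus implies $\bar X_{k,s}\le\mu_k$ and $s\,\mathrm{kl}(\bar X_{k,s},\mu_k)>f(n)+2s\delta^2$. Also,

$$
\sum_{n\ge1}e^{-f(n)}\le1+\frac1{1+2\log^22}+\int_2^\infty\frac{dz}{z\log^2z}<3 .
$$

By (2), the expected number of these faults at arm $k$ is at most $\sum_{n,s\ge1}e^{-f(n)-2s\delta^2}\le3/(2\delta^2)$. Hence $\mathbb EF\le(K+3N/2)/\delta^2\le3K/\delta^2$.

*Part 2.* Match $S_n\setminus S^*$ bijectively with $S^*\setminus S_n$. It suffices to show that each pair $(k,i)$ contains a faulty arm. If $k\in S_n\setminus S^*$ is not faulty, then

$$
\hat\mu_i\le\hat\mu_{w_n}\le\hat\mu_k<\mu_k+\delta<\mu_i-\delta .
$$

If $i\in E_n$, then $i$ has a fault of type (a). Otherwise

$$
o_i\,\mathrm{kl}(\hat\mu_i,\mu_i-\delta)\ge o_i\,\mathrm{kl}(\hat\mu_i,\hat\mu_{w_n})>f(n),
$$

which is a fault of type (b).

*Part 3.* If $F_n=0$, then $S_n=S^*$ by Part 2, and all estimates in $S_n\cup E_n$ have error less than $\delta$. Taking minima over $S^*$ gives $|\hat\mu_{w_n}-\mu_{(N)}|<\delta$. Hence $\mu_{w_n}<\mu_{(N)}+2\delta$.

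For $k\in E_n$ we have $\hat\mu_k<\mu_k+\delta<\mu_{(N)}-\delta<\hat\mu_{w_n}$. Therefore

$$
o_k\,\mathrm{kl}(\mu_k+\delta,\mu_{(N)}-\delta)\le o_k\,\mathrm{kl}(\hat\mu_k,\hat\mu_{w_n})\le f(n)\le f(T).
$$

The values of $o_k$ in these stages are distinct positive integers, which gives the count. ∎

### A.3 Proof of Theorem 1

Let $C_1$ be the number of attacked cycles after initialization, so that $C_0+C_1\le C$. Every cycle has regret at most $10N$. We bound five groups of cycles.

*Initialization and the incomplete last cycle.* By Lemma 1, their expected regret is at most $60N(N^2+N+\mathbb EC_0)+10N$.

*Attacked cycles after initialization.* Their regret is at most $10NC_1$.

*Unattacked Fetch cycles.* By Lemma 3, each ends a call. After the first $K$ calls, each call replaces a sample lost in an attacked lap cycle, and such a cycle loses at most one sample. The regret is at most $10N(K+C_1)$.

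*Unattacked Broadcast cycles.* Stage 1 issues at most $N$ moves. By Lemma 4, the number issued in stage $n\ge2$ is at most

$$
|S_n\setminus S_{n-1}|\le|S_n\setminus S^*|+|S^*\setminus S_{n-1}|\le F_n+F_{n-1}.
$$

So there are at most $N+2F$ moves. By Lemma 2, the regret is at most $20N^2b(N+2F)$.

*Unattacked lap cycles.* A stage has at most $K$ laps of $10N$ rounds each. By Lemmas 3 and 4, each round of an unattacked lap cycle has regret at most $F_n$, plus $\mu_{w_n}-\mu_k$ if $k$ is substituted for $w_n$. A stage with $F_n\ge1$ contributes at most $10NKF_n+K\le11NKF_n$. A stage with $F_n=0$ contributes at most $\sum_{k\in E_n}(\Delta_k+2\delta)$. By Lemma 4, the total is at most

$$
11NKF+\sum_{k\notin S^*}\frac{(\Delta_k+2\delta)f(T)}{\mathrm{kl}(\mu_k+\delta,\mu_{(N)}-\delta)} .
$$

Now take expectations. The attack terms sum to $60N\,\mathbb EC_0+20N\,\mathbb EC_1\le60N\,\mathbb EC$. Apart from these and the sum over $k$, what remains is

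$$
O\big(N^3b+NK+(N^2b+NK)\,\mathbb EF\big)=O(NK^2\log K/\delta^2).
$$

This proves the first bound.

For the second bound, take $\delta=\Delta/4$. Pinsker's inequality gives $\mathrm{kl}(\mu_k+\delta,\mu_{(N)}-\delta)\ge\Delta_k^2/2$, so the $k$-th summand is at most $3f(T)/\Delta_k$. For the third, take $\delta=(\log T)^{-1/4}$ for large $T$, and use $f(T)/\log T\to1$. The algorithm does not depend on $\delta$, so both choices are allowed. ∎

### A.4 Proof of Theorem 2

The proofs of Lemmas 1 and 2 involve only slots 1–9, so both lemmas hold for GUARD2. We index the defenders by their ranks, which are fixed before the first query.

*Queries are correct.* Placing $j\ge2$ on $k$ issues at least one move. When $j$ appends the last bit of the placement, she erases her answer and her arm becomes $k$. By Lemma 2, her string then stays fixed until the query returns. So her next answer comes from a fresh reward of arm $k$, and it is not erased during the query.

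While the leader is calling, $j$ is awake. She therefore collides with the leader in slot $11+\beta$ unless her answer is $\beta$. So the query can only return her answer.

In an unattacked calling cycle, $j$'s pull in slot 10 is clean, so she has some answer $\beta$. No other follower is awake, so the leader's pull in slot $11+\beta$ is clean. One unattacked cycle also suffices when $j=1$. A query thus contains at most $4(N-1)b+1\le4Nb$ unattacked cycles.

Each answer is generated after its query is chosen, from a round that is selected before its reward is drawn. We may therefore couple the answers with a table of independent $\mathrm{Bernoulli}(\mu_{j,k})$ bits, indexed by epoch, sweep and pair. The actual queries form an initial segment of the run in which every query is answered from this table. It suffices to bound the errors and the number of sweeps in that run.

*One epoch.* If all estimates are within $\varepsilon_s$ of their means at the stopping sweep $s$, the chosen assignment is optimal. By (2), it is wrong with probability at most

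$$
\sum_{s\ge1}2NKe^{-2s\varepsilon_s^2}=\sum_{s\ge1}\frac1{2s^2L}\le\frac1L .
$$

The final placements have distinct targets, so none of them displaces a defender placed earlier. They install the chosen assignment. In the unattacked cycles among the $L$ that follow, every defender pulls her assigned arm in every slot. These cycles have expected regret at most $12N$ in total.

There is an integer $s_0=O(N^2\Gamma^{-2}\log(KL/\Gamma))$ such that $4N\varepsilon_s<\Gamma$ for all $s\ge s_0$. At such a sweep, if all estimates are within $\Gamma/(4N)$ of their means, the optimal assignment leads by at least $\Gamma/2>2N\varepsilon_s$, and the leader stops. The expected number of sweeps is therefore at most

$$
s_0+\sum_{s\ge s_0}2NKe^{-s\Gamma^2/(8N^2)}=O\big(N^2\Gamma^{-2}\log(KL/\Gamma)\big).
$$

Here we used $s_0\Gamma^2/(8N^2)>2s_0\varepsilon_{s_0}^2\ge\log(4NK)$. The unattacked cycles of one sweep have regret at most $48N^3Kb$. The same bound covers the final placements.

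*All epochs.* An epoch $\ell\ge2$ begins only after the previous one has spent $\sqrt L$ cycles on its assignment. So only epochs with $L\le T^2$ begin by round $T$. Since $\log L$ doubles with each epoch, the sum of $\log(KL/\Gamma)$ over these epochs is $O(\log(K/\Gamma)\log T)$. Together with $b=O(\log K)$, this gives the logarithmic term.

Initialization, the later attacked cycles and the incomplete last cycle add at most

$$
72N(N^2+N+\mathbb EC_0)+12N\,\mathbb EC_1+12N\le72N\,\mathbb EC+O(N^3).\qquad∎
$$
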